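# Denoising Diffusion Operators Learn Two-Dimensional Navier–Stokes Data from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models in function space are used to generate solutions of partial differential equations with random inputs. Their convergence theory takes an accurate score as given, although learning a general distribution on a Sobolev ball requires exponentially many samples. This work proves polynomial bounds for the Navier–Stokes benchmark of Lim et al. (2023). The data are the vorticities, at a fixed time, of two-dimensional periodic flows started from rest and driven by a sufficiently regular, time-independent Matérn Gaussian force. The noise is a trace-class Matérn field whose Cameron–Martin space contains the data.

We show that an exact minimizer of the empirical Cameron–Martin denoising loss, over a generic class of neural operators, generates the data perturbed at noise level $\varepsilon$ with expected total variation error $\varepsilon$. The numbers of samples, parameters and sampling steps are polynomial in $1/\varepsilon$. They do not depend on the resolution, and their exponents do not depend on the viscosity or the time horizon. The operator uses an internal quadrature rule of quasi-polynomial size.

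The proof conditions on polylogarithmically many bits of the low-frequency history of the flow, which reduces denoising to log-concave problems. The sample and parameter bounds extend to efficiently samplable distributions of subpolynomial radius, with exponentially fine quadrature. If exponentially hard one-way functions exist, that cost is unavoidable in general. We do not bound the cost of minimizing the loss.

## 1 Introduction

Many scientific datasets consist of functions, and diffusion models have been extended to generate them (Kerrigan et al., 2023; Lim et al., 2023; Pidstrigach et al., 2023; Hagemann et al., 2023). In the denoising diffusion operators (DDOs) of Lim et al., the data are corrupted by a Gaussian random field and a neural operator learns to remove the noise. One of their central experiments learns the image of a Gaussian forcing under the Navier–Stokes solution map. They prove that some neural operator approximates the score, with no bound on its size. They leave open which data distributions such models can learn accurately.

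Independence of the resolution does not settle this question. A cost of $\exp(\varepsilon^{-c})$ at accuracy $\varepsilon$ is independent of the resolution, and Sobolev regularity alone cannot guarantee less (Proposition 4). A useful bound has to exploit the way the data were produced.

For data produced by a PDE, it is natural to start from a fast solver. However, the score is a posterior mean, so evaluating it means solving a nonlinear Bayesian inverse problem. Known efficient methods for such problems use injectivity and stability of the forward map. We know of no such properties for the map from the forcing to one snapshot of a flow at high Reynolds number. Moreover, a Gaussian forcing is unbounded, so every increase in accuracy brings more strongly forced flows into play.

**Our approach** avoids inverting this map. We stop the flow at regular times and overwrite its low Fourier modes with prescribed values, which we call a label. For each fixed label, the modified solution map is so close to affine that its posterior is log-concave for typical observations, at every noise level. For the correct label, the modified flow is the true flow. The score is then recovered by importance sampling over the labels. A neural operator can carry out this sum with a single spatial average, each quadrature point running one trial with the same weights.

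The contributions of this work are the following.

1. We introduce *flat reductions* of a measure and prove that they give neural operators of polynomial size that approximate the score (Theorem 2). Empirical denoising score matching then learns the measure in total variation (Theorem 3).
2. We construct flat reductions for the two-dimensional Navier–Stokes equation with Matérn Gaussian forcing, at every viscosity and time horizon (Theorem 7). This gives polynomial bounds on samples, parameters and steps, with quasi-polynomial quadrature (Theorem 8). The assumptions include the data and noise distributions used by Lim et al.
3. We obtain polynomial sample and parameter bounds for all efficiently samplable measures of subpolynomial radius, when averages are computed exactly (Corollary 6). Under a cryptographic assumption, the quadrature must in general be exponential in the length of the label (Proposition 5).

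## 2 Related Works

Pidstrigach et al. (2023), Hagemann et al. (2023) and Pieper-Sethmacher and Paulin (2026) bound the sampling error in function space in terms of a training error, under Lipschitz assumptions. Baldassari et al. (2026) treat annealed Langevin dynamics for Gaussian mixtures. Lim et al. (2023) and Galimberti (2026) prove qualitative approximation theorems for the score operator. Molinaro et al. (2024) apply diffusion models to turbulent flows and analyze solvable toy models. We are not aware of an earlier polynomial bound on the parameters or samples that a diffusion model needs for Navier–Stokes data with infinite-dimensional Gaussian forcing.

Finite-dimensional statistical theory uses smoothness or low intrinsic dimension (Oko et al., 2023; Yakovlev and Puchkin, 2025; Mu et al., 2026). Its exponents deteriorate with that dimension, which in our setting grows as a power of $1/\varepsilon$. Closer to our method is the work of Mei and Wu (2023), who approximate scores of graphical models by unrolling inference algorithms. Chae et al. (2023) bound the error of likelihood estimators by the complexity of a generator.

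In operator learning, general smooth operators can require exponentially many parameters (Lanthaler and Stuart, 2023). Particular solution maps escape this bound because a network can emulate a solver, as Kovachki et al. (2021) showed for Navier–Stokes. Those results concern the forward map. Our architecture is a deep version of the averaging neural operator of Lanthaler et al. (2023). Producing many digits from one real input by a deep network is a known device (Bailey and Telgarsky, 2018).

Nickl and Wang (2024) compute posteriors for nonlinear inverse problems in polynomial time, using stability estimates and an initialization near the truth. Wang (2026) constructs such initializations from generalized stability. Our bound is quasi-polynomial and holds on average over the observation, but it needs neither ingredient. Overwriting low modes at discrete times comes from data assimilation (Hayden et al., 2011) and goes back to the determining modes of Foias and Prodi (1967). The use made of it here is to flatten the solution map.

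We also use sampling of nearly log-concave functions (Applegate and Kannan, 1991) and the likelihood argument of Barron and Cover (1991). Control of the time discretization by the I-MMSE identity appears in Aghapour and Bayraktar (2026) and Wainwright (2026), among others. Proposition 5 follows the idea of Gupta et al. (2024) that posterior sampling can invert a one-way function.

## 3 Background: Denoising Score Matching in Function Space

Let $H$ be the space of mean-zero functions in $L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal C$ be a positive trace-class covariance with eigenpairs $(\lambda_j,\varphi_j)$. Its Cameron–Martin space is $E=\mathcal C^{1/2}H$, with norm $|u|=\|\mathcal C^{-1/2}u\|$.

We use the coordinates $y_j=\lambda_j^{-1/2}\langle y,\varphi_j\rangle$. In these coordinates $E=\ell^2$, the noise $\eta\sim N(0,\mathcal C)$ is a standard normal sequence, and $\mathbb R^N$ is the span of the first $N$ modes. The data measure $\mu$ is assumed to satisfy $m_2:=\mathbb E|u|^2<\infty$. We write $\nu_\sigma=\mu*N(0,\sigma^2\mathcal C)$.

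Let $Y_t=tu+W_t$, where $W$ is a $\mathcal C$-Wiener process independent of $u\sim\mu$. Then $Y_t/t\sim\nu_{1/\sqrt t}$. Up to this rescaling of its argument, the preconditioned score of Lim et al. is the denoiser
$$D_t(y)=\mathbb E[u\mid Y_t=y].$$

Fix $t_i=ih$ for $0\le i\le K$, with $t_K=\sigma^{-2}$. For an $E$-valued model $F$, the loss at a data point is
$$\ell(F;u)=\frac h2\sum_{i=0}^{K-1}\mathbb E_\eta\big|u-F(t_iu+\sqrt{t_i}\,\eta,\,t_i)\big|^2. \tag{1}$$
The sampler draws independent $\eta_i\sim N(0,\mathcal C)$, computes
$$\hat Y_0=0,\qquad \hat Y_{i+1}=\hat Y_i+hF(\hat Y_i,t_i)+\sqrt h\,\eta_i, \tag{2}$$
and returns $\sigma^2\hat Y_K$. After rescaling, these are the Kullback–Leibler objective and the ancestral sampler in Appendix E of Lim et al.

**Architecture.** For $M\in\mathbb N$, let $\langle a\rangle_M$ be the average of $a(x)$ over $x\in\{0,1/M,\dots,1-1/M\}$. For $M=\infty$, let it be the integral over $[0,1)$. Here $x$ is the first spatial coordinate. The class $\mathcal G(p,M)$ consists of the operators
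$$
\begin{aligned}
a_0(x)&=(y_1,\dots,y_N,t,x),\\
a_{l+1}(x)&=\mathrm{ReLU}\big(\mathsf W_la_l(x)+\mathsf W_l'\langle a_l\rangle_M+\mathsf b_l\big),\\
F(y,t)&=\mathsf W_L\langle a_L\rangle_M+\mathsf b_L\in\mathbb R^N.
\end{aligned} \tag{3}
$$
The number of modes $N$, the depth $L$ and the hidden widths are at most $p$. All weights are multiples of $2^{-p}$ in $[-2^p,2^p]$.

The hidden layers are Fourier neural operator layers that retain only the constant mode. There are $O(p^3)$ parameters, one evaluation takes $O(Mp^3)$ arithmetic operations, and $\log|\mathcal G(p,M)|=O(p^4)$. The case $M=1$ is an ordinary ReLU network acting on the coefficients.

## 4 Score Operators of Polynomial Size

### 4.1 Flat Reductions

The following definition describes a generator that becomes almost affine once $b$ bits are fixed. Circuits are Boolean, and they represent numbers in binary fixed point.

**Definition 1 (Flat Reduction).** Let $\delta\in(0,1/2)$ and $\tau\ge1/\delta$. Let $m,N,q,R,B,b\le\tau$ be positive integers with $R^2\ge2\log(1/\delta)$ and $q\ge mR^2$. Divide $Q=[-R,R]^m$ into $q^m$ congruent closed cubic cells. Let $\mathcal L$ be the set of their centers, with the probability distribution $\pi(\xi)\propto e^{-|\xi|^2/2}$.

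A *flat reduction* of $\mu$, with accuracy $\delta$, radius $B$, size $\tau$ and $b$ label bits, consists of:

- circuits of size at most $\tau$ computing maps $\Theta:\mathcal L\to\{0,1\}^b$ and $z:\mathcal L\times\{0,1\}^b\to\mathbb R^N$, with $|z|\le B$;
- $C^2$ maps $G_\theta:Q\to\mathbb R^N$ for $\theta\in\{0,1\}^b$, and numbers $a_j>0$ with $\sum_ja_j\le1$.

They must satisfy three conditions.

**(R1)** There is a coupling of $u\sim\mu$ and $\xi\sim\pi$ with $\mathbb E|u-z(\xi,\Theta(\xi))|^2\le\delta^2$.

**(R2)** For all $\theta$, all $\xi\in\mathcal L$ and all $\xi'$ in the cell of $\xi$, we have $|z(\xi,\theta)-G_\theta(\xi')|\le\delta/\sqrt N$.

**(R3)** At every point of $Q$, the first and second derivatives $G',G''$ of each $G_\theta$ in any direction $e\in\mathbb R^m$ satisfy
$$|G''|\le\frac{|G'|^2}{6B},\qquad \Big(\sum_j\frac{(G''_j)^2}{a_j}\Big)^{1/2}\le\frac{|G'|\,|e|}{R}.$$

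The first inequality in (R3) says that the image of $G_\theta$ bends little on the scale of the data. The second controls the pairing of its curvature with the noise, which has infinite Cameron–Martin norm. The label map $\Theta$ need not have any regularity, and the generator $\xi\mapsto z(\xi,\Theta(\xi))$ need not be injective.

### 4.2 Approximation Theory

Let $h\le1/2$ be a power of two. We call $F$ *$h$-accurate* if
$$\mathbb E|F(Y_t,t)-D_t(Y_t)|^2\le h\qquad\text{for all }t\in h\mathbb Z\cap[0,1/h]. \tag{4}$$

**Theorem 2 (Quantitative Score Approximation).** There is a universal constant $c$ with the following property. Suppose $\mu$ has a flat reduction with $\delta\le(h/B)^c$. Then there is one set of weights, with $p\le\tau^c$, for which (3) is $h$-accurate for every
$$4^b\tau^c\le M\le\infty.$$
There is also an $h$-accurate ordinary network in $\mathcal G(p,1)$ with $p\le4^b\tau^c$.

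The proof is in Appendix B. The exponential dependence on $b$ falls entirely on the quadrature. This matters because the number of samples depends only on the weights.

### 4.3 Training and Sampling

Given independent samples $u_1,\dots,u_n\sim\mu$, let $\hat F$ minimize $\sum_l\ell(F;u_l)$ over $\mathcal G(p,M)$, with ties broken by a fixed rule. Only the first $p$ coefficients of each sample affect $\hat F$. Let $\hat\nu$ be the law of the output of (2) with $F=\hat F$.

**Theorem 3 (Learning in Total Variation).** Let $\sigma^{-2}\le1/h$ be an integer, and suppose that $\mathcal G(p,M)$ contains an $h$-accurate operator. Then, with a universal constant $C$,
$$\mathbb E\,\mathrm{TV}(\hat\nu,\nu_\sigma)^2\le\frac h2\big(m_2+\sigma^{-2}\big)+\frac{Cp^4}{n}.$$

Both measures live on $H$. Since total variation decreases under measurable maps, the bound holds for all discretizations of the output at once. Also, $\hat u\sim\hat\nu$ and $u\sim\mu$ can be coupled so that
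$$\mathbb E\min(1,\|\hat u-u\|)\le\mathrm{TV}(\hat\nu,\nu_\sigma)+\sigma\sqrt{\operatorname{Tr}\mathcal C}.$$

### 4.4 Lower Bounds

The first lower bound is a standard packing argument. It shows that regularity cannot replace a structural assumption.

**Proposition 4.** Let $d=2$, and let $s>0$ be such that $H^s$ embeds in $E$. For small $\varepsilon$, any estimator with $\mathbb E\,\mathrm{TV}(\hat\nu,\nu_\varepsilon)\le1/20$ for all $\mu$ on the unit ball of $H^s$ needs $\exp(\Omega(\varepsilon^{-2/s}))$ samples.

The second concerns the factor $4^b$ in Theorem 2.

**Proposition 5.** Suppose there are maps $\phi:\{\pm1\}^b\to\{\pm1\}^b$, computed by circuits of polynomial size, such that finding a preimage of $\phi(x)$ for uniform $x$ with probability $1/2$ requires circuits of size $2^{\Omega(b)}$. Then there are measures that satisfy the hypothesis of Theorem 2 with $b$ label bits and with $\tau,1/h\le b^{O(1)}$, for which every $h$-accurate $F\in\mathcal G(p,M)$ has $pM\ge2^{\Omega(b)}$.

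Both are proved in Appendix D.

## 5 Applications

### 5.1 Efficient Generators

**Corollary 6.** Suppose that, for each small $\delta$, a circuit of size $\delta^{-O(1)}$ maps uniform random bits to a vector $\tilde u$ with $|\tilde u|\le\delta^{-o(1)}$. Suppose also that $\mathbb E|u-\tilde u|^2\le\delta^2$ under some coupling with $u\sim\mu$. Let $\sigma^{-2}\le\varepsilon^{-2}$ be an integer. Then $\mathbb E\,\mathrm{TV}(\hat\nu,\nu_\sigma)\le\varepsilon$ is achieved with $p,n,K\le\varepsilon^{-O(1)}$, for every $M\le\infty$ above a threshold $\exp(\varepsilon^{-O(1)})$.

*Proof.* Let $m=b$ be the number of random bits, and take $q$ even. The sign vector $\Theta(\xi)$ of $\xi\sim\pi$ is then uniform. Let $z(\xi,\theta)=G_\theta(\xi)$ be the output of the generator on input $\theta$. These maps are constant in $\xi$, so (R2) and (R3) hold. Apply Theorems 2 and 3 with $h\asymp\varepsilon^4$. ∎

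### 5.2 Navier–Stokes

Let $d=2$, $A=-\Delta$ and $\mathcal B(w,\tilde w)=(\nabla^\perp A^{-1}w)\cdot\nabla\tilde w$. We write $r$ for physical time and $\kappa>0$ for the viscosity. The data measure $\mu$ is the law of $u=\omega(T)$, where
$$\partial_r\omega+\kappa A\omega+\mathcal B(\omega,\omega)=f,\qquad\omega(0)=0. \tag{5}$$
The forcing and the noise have Matérn covariances:
$$f\sim N\big(0,c_1(A+c_2)^{-\beta}\big),\qquad\mathcal C=c_3(A+c_4)^{-\alpha},\qquad\beta>\tfrac32,\quad1<\alpha<\beta+1, \tag{6}$$
with $c_1,\dots,c_4>0$. The condition $\alpha>1$ makes $\mathcal C$ trace-class, and $\alpha<\beta+1$ places the data in $E$. The experiment of Lim et al. has $\beta=4$, $\alpha=3/2$, $\kappa=1/500$ and $T=5$.

**Theorem 7 (Flattening the Solution Map).** Assume (6). There is $c=c(\alpha,\beta)$ such that, for all sufficiently small $\delta$, the measure $\mu$ has a flat reduction of accuracy $\delta$ with
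$$\tau\le\delta^{-c},\qquad B,\,b\le\log^c(1/\delta).$$

The proof is in Appendix C. Compared with Corollary 6, the label shrinks from polynomial to polylogarithmic length. Our main result follows.

**Theorem 8 (Learning Navier–Stokes Data).** Assume (6). There is $c=c(\alpha,\beta)$ such that the following holds for all $\kappa,T>0$ and all $\varepsilon$ below a threshold that depends on the constants in (5) and (6). Let $\sigma^{-2}\le\varepsilon^{-2}$ be an integer, let $h$ be the largest power of two not exceeding $\varepsilon^4/2$, and take
$$p=\lceil\varepsilon^{-c}\rceil,\qquad n\ge\varepsilon^{-5c},\qquad\exp\big(\log^c(1/\varepsilon)\big)\le M\le\infty.$$

1. The class $\mathcal G(p,M)$ contains an $h$-accurate operator, whose weights do not depend on $M$.
2. The trained sampler takes at most $4\varepsilon^{-6}$ steps and satisfies $\mathbb E\,\mathrm{TV}(\hat\nu,\nu_\sigma)\le\varepsilon$.
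3. An ordinary ReLU network of size at most $\exp(\log^c(1/\varepsilon))$ is also $h$-accurate.

*Proof.* Let $c_0$ be the constant of Theorem 2, and apply Theorem 7 with $\delta=h^{2c_0}$. Since $B$ is polylogarithmic, $\delta\le(h/B)^{c_0}$ for small $\varepsilon$. Theorem 2 then gives the first and third claims.

We have $m_2<\infty$ by (11) below, so $m_2\le\varepsilon^{-2}$ for small $\varepsilon$. If $c\ge3$, each of the two terms in Theorem 3 is then at most $\varepsilon^2/2$. Finally, $K=1/(h\sigma^2)\le4\varepsilon^{-6}$. ∎

The learner is not given the equation, its coefficients or any forcing. With the smallest admissible $M$, the total cost of the operator evaluations for one generated sample is quasi-polynomial.

## 6 Discussion and Conclusions

We have shown that a diffusion model in function space can learn forced two-dimensional Navier–Stokes data at an algebraic rate, at any fixed viscosity. Two properties of the equation are responsible. Efficient simulation controls the numbers of parameters and samples. Dissipation confines the non-convex part of denoising to a short label, and this controls the quadrature.

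The results have several limits. The exponent $c$ is large, and the accuracy at which the bounds begin to apply depends strongly on the viscosity. We use an exact minimizer of (1), including its expectation over the noise, and we do not show that gradient descent finds one. We analyze the Cameron–Martin loss and ancestral sampling, whereas the Navier–Stokes experiment of Lim et al. uses an $L^2$ loss and annealed Langevin dynamics. We also do not know whether polynomial quadrature suffices for (5).

## Appendix A. Notation

We write $|\cdot|$ for both the Cameron–Martin norm and Euclidean norms, and $y\cdot z$ for the corresponding inner product. The projection onto the first $N$ modes is $\Pi_N$. For an $E$-valued random variable, $\|X\|_{\mathbb P}=(\mathbb E|X|^2)^{1/2}$.

In Appendix B, the constants $C$ and the polynomials denoted by $\mathrm{poly}$ are universal. In Appendix C, the constants $C$ may depend on all parameters of (5) and (6), while the exponents $c$ depend only on $\alpha$ and $\beta$. Both may change from line to line. Circuits may contain hard-wired approximations of real constants.

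## Appendix B. Proofs of Theorems 2 and 3

### B.1 Nearly convex potentials

We need the following form of the result of Applegate and Kannan (1991).

**Lemma 9.** Let $S\ge m,q$ be an integer. Let $V:\mathcal L\to[-S,S]$ be rational-valued and computed by a circuit of size at most $S$, possibly from an auxiliary input. For $\zeta,\gamma\in(0,1/2)$, there is a randomized circuit of size $\mathrm{poly}(S,1/\zeta,\log(1/\gamma))$ with the following property.

Suppose that some continuous convex function $U$ on $Q$ satisfies $|U-V(\xi)|\le3$ on the cell of each $\xi$. Then the circuit returns:

- a point whose law is within $\gamma$, in total variation, of the law proportional to $e^{-V}$;
- a number that is within a factor $e^{\pm\zeta}$ of $\sum_\xi e^{-V(\xi)}$ with probability at least $1-\gamma$.

*Proof.* Rescale the cells to unit cubes, so that $Q$ has diameter $q\sqrt m$. For any union of cells $\Omega$, the isoperimetric inequality for log-concave functions (Lovász and Simonovits, 1993) gives
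$$\int_{\partial\Omega\cap\operatorname{int}Q}e^{-U}\ge\frac1{q\sqrt m}\min\Big(\int_\Omega e^{-U},\int_{Q\setminus\Omega}e^{-U}\Big).$$

Consider the lazy Metropolis chain for $e^{-V}$ that proposes each adjacent cell with probability $1/(4m)$. Its unnormalized flow across a face is at least $e^{-3}/(4m)$ times the integral of $e^{-U}$ over that face. Its conductance $\Phi$ is therefore at least $e^{-6}/(4m^{3/2}q)$. Its smallest stationary probability $\pi_{\min}$ is at least $e^{-2S}q^{-m}$.

A lazy reversible chain is within $\gamma$ of stationarity after $O(\Phi^{-2}\log(1/(\gamma\pi_{\min})))$ steps, from any initial state (Sinclair and Jerrum, 1989). This gives the first output.

The same argument applies to $jV/S$ for $0\le j\le S$. Let $\mathbb E_j$ denote expectation under the corresponding law. Then
$$\sum_\xi e^{-V(\xi)}=q^m\prod_{j=0}^{S-1}\mathbb E_j\,e^{-V/S}.$$
Each integrand lies in $[1/e,e]$. By Hoeffding's inequality, $O(S^2\zeta^{-2}\log(S/\gamma))$ samples for each factor suffice.

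Finally, we reduce the mixing errors and the rounding errors in the acceptance probabilities until their sum is a small multiple of $\gamma$. Both cost only the logarithm of the required precision. ∎

### B.2 Proof of Theorem 2

Let $\zeta$ be a power of two comparable to $h/(C_0B^2)$, where $C_0$ is a large universal constant. By taking $c$ large, we can make $\delta$ smaller than any fixed power of $\zeta$. In particular, $B$, $1/h$ and $1/\zeta$ are at most $\tau$.

Fix $t\in h\mathbb Z\cap[0,1/h]$. Set $J=2^b$, $\tilde u=z(\xi,\Theta(\xi))$ with $\xi\sim\pi$, and $\tilde Y=t\tilde u+\sqrt t\,\eta$. In Steps 1 and 2 we keep only the first $N$ coordinates of $\tilde Y$, since the others are independent noise. Define
$$L_y(z)=e^{y\cdot z-t|z|^2/2},\qquad Z(y)=\mathbb E\,L_y(\tilde u),\qquad Z_\theta(y)=\sum_\xi\pi(\xi)L_y(z(\xi,\theta)).$$
The denoiser of $\tilde u$ is $\tilde D(y)=\mathbb E[\tilde uL_y(\tilde u)]/Z(y)$.

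**Step 1: typical observations give convex problems.** Put $\|\eta\|_a^2=\sum_{j\le N}a_j\eta_j^2$. Call $y\in\mathbb R^N$ *good* if both of the following hold:

- $\sum_\theta Z_\theta(y)\le JZ(y)/\zeta$;
- $y=tz_0+\sqrt t\,\eta_0$ for some $z_0,\eta_0$ with $|z_0|\le B$, $\|\eta_0\|_a\le\sqrt2R$ and $|\eta_0|^2\le N/\zeta$.

For $t=0$ we have $\tilde Y=0$, which is good. For $t>0$, the function $Z$ is the density of $\tilde Y$ with respect to $N(0,tI)$, and each $Z_\theta$ is a probability density with respect to the same measure. Hence $\mathbb E\sum_\theta Z_\theta(\tilde Y)/Z(\tilde Y)=J$. Jensen's inequality also gives $\mathbb Ee^{\|\eta\|_a^2/4}\le\sqrt2$. By Markov's inequality, $\tilde Y$ is good except with probability at most $2\zeta+\sqrt2\,\delta\le4\zeta$.

Fix a good $y$ and any label $\theta$. On $Q$, define
$$U_\theta(\xi)=|\xi|^2/2-\log L_y(G_\theta(\xi)).$$
By (R2), $|G_\theta-z_0|\le3B$. Thus (R3) bounds the second derivative of $U_\theta$ in a direction $e$ from below:
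$$
\begin{aligned}
U_\theta''&=|e|^2+t|G'|^2+t(G_\theta-z_0)\cdot G''-\sqrt t\,\eta_0\cdot G''\\
&\ge|e|^2+\tfrac t2|G'|^2-\sqrt{2t}\,|G'|\,|e|\ \ge\ 0.
\end{aligned} \tag{7}
$$
So $U_\theta$ is convex on all of $Q$, for every label.

Let $\bar y$ be obtained by rounding each coordinate of $y$ to the nearest point of a finite dyadic grid containing $0$. We can choose this grid, with $\mathrm{poly}(\tau)$ points, so that $|y-\bar y|\le\zeta/B$ for all good $y$. Replacing a good $y$ by $\bar y$ changes $Z$ and each $Z_\theta$ by a factor of at most $e^{\zeta}$. It changes $\tilde D$ by at most $4B\zeta$.

On $\mathcal L$, define
$$V_\theta(\xi)=|\xi|^2/2-\log L_{\bar y}(z(\xi,\theta)).$$
This function is bounded by $\mathrm{poly}(\tau)$ and is computed from $(\xi,\theta,\bar y,t)$ by a circuit of size $\mathrm{poly}(\tau)$. For good $y$, condition (R2) gives, on the cell of $\xi$,
$$|U_\theta-V_\theta(\xi)|\le\frac{mR^2}q+\Big(3tB+\sqrt{tN/\zeta}\Big)\frac\delta{\sqrt N}+\zeta\le3.$$
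Lemma 9 therefore applies. Note that $\sum_\xi e^{-V_\theta(\xi)}$ equals $Z_\theta(\bar y)$ times a constant independent of $\theta$. This constant cancels in the ratios below, and we suppress it.

**Step 2: importance sampling over labels.** An *ideal trial* draws $\theta$ uniformly and then draws $\xi$ with probability proportional to $e^{-V_\theta(\xi)}$. It returns
$$w=Z_\theta(\bar y)\,\mathbf 1\{\Theta(\xi)=\theta\},\qquad z=z(\xi,\theta).$$
Summing over $\theta$ and $\xi$ gives
$$\mathbb Ew=Z(\bar y)/J,\qquad\mathbb E[wz]=\tilde D(\bar y)\,\mathbb Ew.$$
Since $y$ is good, $w\le2J^2\zeta^{-1}\mathbb Ew$.

Take $2^k=J^2\zeta^{-4}$ pairwise independent trials. The average of $w$ has variance at most $2\zeta^3(\mathbb Ew)^2$. The average of $w(z-\tilde D(\bar y))$ has mean zero and second moment at most $8B^2\zeta^3(\mathbb Ew)^2$. By Chebyshev's inequality, except with probability $C\zeta$, we have $\sum w>0$ and
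$$\Big|\frac{\sum wz}{\sum w}-\tilde D(\bar y)\Big|\le2B\zeta.$$

An *actual trial* uses Lemma 9 with $\gamma=\zeta2^{-k}$. Its size is $\mathrm{poly}(\tau)$, because $k=O(b+\log\tau)$. We index the trials by $l\in\mathbb F_2^k$. Trial $l$ receives the random string $\mathsf Al+\mathsf a$, where $\mathsf A$ is a uniform binary matrix and $\mathsf a$ is an independent uniform binary vector. These strings are uniform and pairwise independent.

Couple each actual trial to an ideal one, using fresh auxiliary randomness. The ideal trials are then pairwise independent. By a union bound, except with probability $2\zeta$, all actual trials have the ideal $(\theta,\xi)$ and have weights within a factor $e^{\pm\zeta}$ of the ideal weights.

To exclude a zero denominator, replace each actual weight $w$ by the integer $w_l=1+\lfloor2^{k'}w\rfloor$. Nonzero weights are at least $2^{-\mathrm{poly}(\tau)}$. So we can choose $k'=\mathrm{poly}(\tau)$ such that this replacement changes the normalized weights by $O(\zeta)$ in $\ell^1$, whenever some weight is nonzero. Define
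$$F_0(y,t)=\frac{\sum_lw_lz_l}{\sum_lw_l}.$$
This is a convex combination, so $|F_0|\le B$ for every input.

Averaging over $\tilde Y$ and $(\mathsf A,\mathsf a)$, the preceding estimates give
$$\|F_0(\tilde Y,t)-\tilde D(\tilde Y)\|_{\mathbb P}^2\le CB^2\zeta. \tag{8}$$
For each of the $h^{-2}+1$ values of $t$, we fix and hard-wire one pair $(\mathsf A,\mathsf a)$ for which (8) holds. We obtain a deterministic circuit $\Gamma$ of size $\mathrm{poly}(\tau)$ that maps $(\bar y,t,l)$ to the nonnegative numbers
$$w_l,\qquad w_l\,(z_{l,j}+B)\quad(1\le j\le N).$$

**Step 3: return to the true data.** Couple $u$ and $\tilde u$ by (R1). Given both, the Gaussian laws of $Y_t$ and $\tilde Y$ on $H$ are within $\sqrt t\,|u-\tilde u|$ in total variation. We may therefore arrange that $\mathbb P(Y_t\ne\tilde Y)\le\sqrt t\,\delta$. Set $e_0=\delta+2B(\sqrt t\,\delta)^{1/2}$. Since $|F_0|\le B$,
$$\|u-F_0(Y_t,t)\|_{\mathbb P}\le\|\tilde u-F_0(\tilde Y,t)\|_{\mathbb P}+e_0.$$

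Let $D^B$ be a Borel version of $D_t$ followed by projection onto the ball of radius $B$ in $E$. The projection does not increase distances to $\tilde u$. By optimality of $\tilde D$,
$$\|\tilde u-\tilde D(\tilde Y)\|_{\mathbb P}\le\|\tilde u-D^B(\tilde Y)\|_{\mathbb P}\le\|u-D_t(Y_t)\|_{\mathbb P}+e_0.$$
All these norms are at most $3B$. Orthogonality of conditional expectation under both laws, together with (8), now gives
$$\|F_0(Y_t,t)-D_t(Y_t)\|_{\mathbb P}^2\le CB^2\zeta+CBe_0\le h/4. \tag{9}$$

**Step 4: realization by a neural operator.** On inputs in $\{0,1\}$, the functions $(x+x'-1)_+$ and $1-x$ compute AND and NOT. Pointwise ReLU layers therefore reproduce $\Gamma$ exactly. It remains to supply its input bits, sum over $l$, and divide.

For a small power of two $\rho$, let
$$\psi_\rho(v)=(v/\rho)_+-(v/\rho-1)_+.$$
This function is $0$ for $v\le0$ and $1$ for $v\ge\rho$.

*Input bits.* Applying $\psi_\rho$ at the $\mathrm{poly}(\tau)$ rounding thresholds determines $t$ exactly. It also determines $\bar y$, unless a coordinate of $y$ lies within $\rho$ of a threshold. This exception does not occur at $t=0$. For $t\ge h$, each coordinate of $Y_t$ has density at most $h^{-1/2}$, so the exception has probability at most $\rho\,\mathrm{poly}(\tau)$.

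*The trial index.* Let $l$ consist of the first $k$ binary digits of the position $x$. We compute a digit as $\psi_{\rho2^{-k}}(x-1/2)$, replace $x$ by $2x$ minus that digit, and repeat. All $k$ digits are correct if $\operatorname{dist}(2^kx,\mathbb Z)\ge\rho$.

This distance is half the $(k+1)$-fold iterate of the tent map. Hence a network of size $O(k)$ also computes
$$\chi(x)=\psi_\rho\big(\operatorname{dist}(2^kx,\mathbb Z)-\rho\big).$$
Let $\Lambda=2^{\mathrm{poly}(\tau)}$ bound the outputs of $\Gamma$. Clip each computed output $o(x)$ to $[0,\Lambda]$, and replace it by $(o(x)-\Lambda(1-\chi(x)))_+$. On the dyadic interval with index $l$, the result lies between $0$ and the correct value $o_l$. It equals $o_l$ on a subinterval of relative length $1-4\rho$.

*Summation.* If $M\ge M_0:=2^k/\rho$, the average $\langle\cdot\rangle_M$ of this function is within a factor $1\pm5\rho$ of $2^{-k}\sum_lo_l$. One averaging layer therefore produces numbers $S_0\ge1/2$ and $S_1,\dots,S_N\ge0$ with
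$$\big|S_j/S_0-F_{0,j}-B\big|\le CB\rho.$$

*Division.* Let the output coordinates be
$$F_j=-B+\rho\sum_{i=1}^{2B/\rho}\psi_{\rho/2}(S_j-i\rho S_0).$$
The $i$th summand is $0$ if $S_j/S_0\le i\rho$, and it is $1$ if $S_j/S_0\ge(i+1)\rho$. So $|F_j-F_{0,j}|\le CB\rho$ whenever the input bits are correct. In all cases $|F_j|\le B$.

It follows that $\|F(Y_t,t)-F_0(Y_t,t)\|_{\mathbb P}^2\le\rho\,\mathrm{poly}(\tau)$. Choose $\rho=1/\mathrm{poly}(\tau)$ so that this is at most $h/4$. Together with (9), this proves (4).

The width, the depth and the number of bits in each weight are $\mathrm{poly}(\tau)$, and $M_0=4^b\,\mathrm{poly}(\tau)$. For the ordinary network, make $M_0$ copies of the pointwise layers, one at each quadrature point. ∎

### B.3 Proof of Theorem 3

Let $P_u$ be the law of $(Y_{t_1},\dots,Y_{t_K})$ given $u$, and let $P$ be its average over $\mu$. Let $Q_F$ be the law of the path (2). These measures are equivalent by the Cameron–Martin theorem.

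The chain rule for relative entropy gives $\mathrm{KL}(P_u\|Q_F)=\ell(F;u)$. The mutual information $I=\mathbb E\,\mathrm{KL}(P_u\|P)$ is at most $\mathbb E\,\ell(0;u)<\infty$. So for almost every $u$ we may define
$$\Delta_F(u)=\ell(F;u)-\mathrm{KL}(P_u\|P)=\mathbb E_{P_u}\log\frac{dP}{dQ_F}.$$

The function $\mathrm{mmse}(t)=\mathbb E|u-D_t(Y_t)|^2$ is nonincreasing and at most $m_2$. For a finite-dimensional signal $X$ observed as $tX+W_t$, the identity of Guo et al. (2005) says that the mutual information is half the integral of the minimum mean-square error up to time $t$. Applied to $\Pi_Nu$, it gives
$$I\ge\frac12\int_0^{t_K}\mathbb E\big|\Pi_Nu-\mathbb E[\Pi_Nu\mid\Pi_NY_t]\big|^2dt\ge\frac12\int_0^{t_K}\mathbb E\big|\Pi_N(u-D_t(Y_t))\big|^2dt.$$
Letting $N\to\infty$, we obtain $I\ge\frac h2\sum_{i=1}^K\mathrm{mmse}(t_i)$.

If $F_*$ is $h$-accurate, then $\mathbb E\,\ell(F_*;u)\le\frac h2\sum_{i=0}^{K-1}(\mathrm{mmse}(t_i)+h)$. Subtracting the two bounds gives
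$$\mathrm{KL}(P\|Q_{F_*})=\mathbb E\,\Delta_{F_*}(u)\le\frac h2(m_2+t_K). \tag{10}$$

Let $\mathcal A_F=\int\sqrt{dP\,dQ_F}$. Jensen's inequality under $P_u$ gives $\mathbb Ee^{-\Delta_F(u)/2}\le\mathcal A_F$. By independence of the samples,
$$\mathbb E\sum_{F\in\mathcal G(p,M)}\mathcal A_F^{-n}\exp\Big(-\frac12\sum_{l=1}^n\Delta_F(u_l)\Big)\le|\mathcal G(p,M)|.$$
Keep only the term $F=\hat F$, and use $\sum_l\Delta_{\hat F}(u_l)\le\sum_l\Delta_{F_*}(u_l)$. A second application of Jensen's inequality gives
$$\mathbb E[-2\log\mathcal A_{\hat F}]\le\mathbb E\,\Delta_{F_*}(u)+\frac{2\log|\mathcal G(p,M)|}n.$$
Finally, $\mathrm{TV}(P,Q_F)^2\le1-\mathcal A_F^2\le-2\log\mathcal A_F$. Under $P$, the rescaled endpoint has law $\nu_\sigma$. The theorem now follows from (10). ∎

## Appendix C. Proof of Theorem 7

Take $\varphi_j$ to be real Fourier modes, ordered by their eigenvalues under $A$. The $j$th eigenvalue is at least $1$ and comparable to $j$. Write $\|w\|_s=\|A^{s/2}w\|$, so that $|w|\asymp\|w\|_\alpha$. Fix $s$ and $\rho$, depending only on $\alpha$ and $\beta$, with
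$$\max(\alpha,5/2)<s<\beta+1,\qquad0<\rho\le1/4,\qquad\alpha+2\rho\le s.$$

The forcing is $f=\sum_j\gamma_j\xi_j\varphi_j$, where $\gamma_j\asymp j^{-\beta/2}$ and the $\xi_j$ are independent standard normals. Since $\sum_jj^{s-2}\gamma_j^2<\infty$, the variable $R_f=1+\|f\|_{s-2}$ has Gaussian tails.

Let $S_r=(\kappa A)^{-1}(I-e^{-r\kappa A})$ be the solution map of the linear equation. Its symbol increases with $r$, and $\|S_Tf\|_s\asymp\|f\|_{s-2}$.

### C.1 Estimates for the true flow

Equation (5) is globally well posed for $f\in L^2$ (Temam, 1988). We write its solution as $\omega_f$, and we set $\mathcal N(w)=-\kappa Aw-\mathcal B(w,w)$.

**Lemma 10.** For $f\in H^{s-2}$ and $r\le T$,
$$\|\omega_f(r)\|_{L^4}\le CR_f,\qquad\|\omega_f(r)\|_s\le CR_f^c. \tag{11}$$
For $w,\tilde w\in H^2$,
$$\langle\mathcal N(w)-\mathcal N(\tilde w),w-\tilde w\rangle_{-1}\le C\|w\|_{L^4}^{4/3}\|w-\tilde w\|_{-1}^2. \tag{12}$$
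For $f,\tilde f\in H^{s-2}$,
$$|\omega_f(T)-\omega_{\tilde f}(T)|\le Ce^{C(R_f+R_{\tilde f})^{4/3}}\|f-\tilde f\|_{-1}^{(s-\alpha)/(s+1)}. \tag{13}$$

*Proof.* The velocity is divergence-free, so $\|\omega_f(r)\|_{L^4}\le r\|f\|_{L^4}$. Since $H^{s-2}\subset L^4$, this is the first bound in (11).

Write $\mathcal B(w,\tilde w)=\operatorname{div}(\tilde w\,\nabla^\perp A^{-1}w)$. The two-dimensional product rules $H^{s'+1}\cdot H^{s'}\subset H^{s'}$ for $s'>0$, and $H^1\cdot L^2\subset H^{-1/4}$, give
$$\|\mathcal B(w,\tilde w)\|_{s'-1}\le C\|w\|_{s'}\|\tilde w\|_{s'},\qquad\|\mathcal B(w,\tilde w)\|_{-5/4}\le C\|w\|_0\|\tilde w\|_0. \tag{14}$$
The heat semigroup gains $7/4$ derivatives at the integrable cost $Cr^{-7/8}$. Hence Duhamel's formula gives, for $0\le s'<s$,
$$\sup_r\|\omega_f\|_{\min(s'+1/2,\,s)}\le CR_f+C\sup_r\|\omega_f\|_{s'}^2.$$
Iterating from $s'=0$ proves the second bound in (11).

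For (12), let $v$ and $V$ be the velocities of $w$ and $w-\tilde w$. The viscous term is $-\kappa\|\nabla V\|^2$. By incompressibility, the nonlinear term has absolute value
$$\Big|\int(V\cdot\nabla v)\cdot V\Big|\le\|\nabla v\|_{L^4}\|V\|_{L^{8/3}}^2\le C\|w\|_{L^4}\|V\|^{3/2}\|\nabla V\|^{1/2}.$$
Here we used the Calderón–Zygmund and Gagliardo–Nirenberg inequalities. Young's inequality gives (12).

Grönwall's inequality now gives $\|\omega_f(T)-\omega_{\tilde f}(T)\|_{-1}\le Ce^{CR_f^{4/3}}\|f-\tilde f\|_{-1}$. Interpolating with (11) proves (13). ∎

The exponent $4/3$ is smaller than $2$. This is why the viscosity will not enter the polynomial exponents.

### C.2 Discretizing the forcing

Set $N=m$. For $\xi\in Q$, let $f(\xi)=\sum_{j\le m}\gamma_j\xi_j\varphi_j$. Then $R_{f(\xi)}\le CR$. By (11), there is a number $B_0$ with $R\le B_0\le CR^c$ that bounds $\|\omega_{f(\xi)}(r)\|_s$ and $\|S_rf(\xi)\|_s$ for all $\xi\in Q$ and $r\le T$.

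On each cell, the Gaussian density differs from its central value by a factor of at most $e^{mR^2/q}$. We can therefore couple $\bar\xi\sim\pi$ with the Gaussian coefficients so that $(\xi_1,\dots,\xi_m)$ lies in the cell of $\bar\xi$, except with probability
$$\varpi\le2me^{-R^2/2}+CmR^2/q.$$
Outside this exceptional event,
$$R_{f(\bar\xi)}\le R_f+C,\qquad\|f-f(\bar\xi)\|_{-1}\le CR_f\,(m^{-1/2}+R/q).$$

We use (13) outside the exceptional event, and (11) with the Cauchy–Schwarz inequality on it. Since $R_f$ has Gaussian tails,
$$\|u-\Pi_N\omega_{f(\bar\xi)}(T)\|_{\mathbb P}\le C\big(m^{-1/2}+R/q\big)^{\frac{s-\alpha}{s+1}}+CB_0\varpi^{1/4}+CB_0m^{-\rho}. \tag{15}$$
The last term is the truncation error.

Choose successively $m=\lceil\delta^{-c}\rceil$, $R=\lceil c\sqrt{\log(1/\delta)}\rceil$ and $q=\lceil\delta^{-c}\rceil$, with increasingly large values of $c$. For small $\delta$, the right side of (15) is then at most $\delta/2$. The conditions on $R$ and $q$ in Definition 1 hold, and we may also assume $q\ge m\delta^{-2}$.

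### C.3 The restarted flow

Let $k=\lceil C_*B_0^{1/\rho}\rceil$, where $C_*$ is a sufficiently large constant. Let $P$ be the projection onto the modes with eigenvalue at most $k^2$, and let $P^\perp=I-P$. Put $r_i=iT/k^2$.

An *admissible label* is a list $\theta=(\theta_0,\dots,\theta_{k^2-1},\theta_*)$ of elements of $PH$, each with $H^s$ norm at most $3B_0$. The *exact label* of $\xi\in Q$ is
$$\theta_i=P\omega(r_i),\qquad\theta_*=P\big(\omega(T)-S_Tf\big),$$
where $f=f(\xi)$ and $\omega=\omega_f$. Its entries have norm at most $2B_0$.

Let $X_{s'}$ be the space of bounded measurable maps $[0,T]\to H^{s'}$, with the supremum norm. For $r\in[r_i,r_{i+1})$, with the last interval closed, define
$$
\begin{aligned}
w_0(r)&=e^{-(r-r_i)\kappa A}\theta_i+PS_{r-r_i}f(\xi)+P^\perp S_rf(\xi),\\
\mathcal K(w,\tilde w)(r)&=\int_{r_i}^rPe^{-(r-r')\kappa A}\mathcal B(w,\tilde w)(r')\,dr'+\int_0^rP^\perp e^{-(r-r')\kappa A}\mathcal B(w,\tilde w)(r')\,dr'.
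\end{aligned}
$$
The flow whose low modes are reset to $\theta_i$ at time $r_i$ is the solution of
$$w=w_0-\mathcal K(w,w). \tag{16}$$

**Lemma 11.** For $s'>0$ and $0\le\gamma<1$,
$$\|\mathcal K(w,\tilde w)\|_{X_{s'+\gamma}}\le Ck^{\gamma-1}\|w\|_{X_{s'}}\|\tilde w\|_{X_{s'}},$$
where $C$ may depend on $s'$ and $\gamma$ but not on $k$.

*Proof.* From $H^{s'-1}$ to $H^{s'+\gamma}$, the operator $e^{-r\kappa A}$ has norm at most $Cr^{-(1+\gamma)/2}$. In the low-mode term, this is integrated over an interval of length at most $T/k^2$. In the high-mode term, it carries the additional factor $e^{-\kappa k^2r/2}$. Both integrals are at most $Ck^{\gamma-1}$. Now apply (14). ∎

For admissible labels, $\|w_0\|_{X_s}\le5B_0$. Since $k\ge C_*B_0$, the right side of (16) maps the ball of radius $6B_0$ in $X_s$ into the ball of radius $11B_0/2$. On the larger ball it contracts distances by a factor $1/2$, both in $X_s$ and in $X_\alpha$.

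Thus (16) has a unique solution $w=w(\xi,\theta)$ in that ball. By the implicit function theorem, $w$ is smooth in $\xi$. Define
$$G_\theta(\xi)=\Pi_N\big[S_Tf(\xi)+\theta_*-P^\perp\mathcal K(w,w)(T)\big]. \tag{17}$$
We can choose an integer $B\le CB_0$ with $|G_\theta|\le B-1$. By the contraction property, $G_\theta(\xi)$ is $C$-Lipschitz in $\xi$, and $C$-Lipschitz in $\theta$ for the maximum of the $H^s$ norms of its entries.

If $\theta$ is the exact label of $\xi$, then Duhamel's formula shows that the true flow solves (16). It lies in the ball, so $w=\omega$. Considering the low and high modes in (17) separately, we obtain
$$G_\theta(\xi)=\Pi_N\omega_{f(\xi)}(T)\qquad\text{for the exact label of }\xi. \tag{18}$$

**Lemma 12.** For every admissible label, $G_\theta$ satisfies (R3), with $a_j$ proportional to $j^{-1-\rho}$ and $\sum_{j\ge1}a_j=1$.

*Proof.* Fix a direction $e$, let primes denote derivatives in that direction, and put $g=S_Tf(e)$. Then $\Pi_Ng=g$ and $\|g\|_{\beta+2}\le C|e|$. The map $w_0$ is affine in $\xi$, and $\|w_0'\|_{X_{s'}}\le\|g\|_{s'}$ for every $s'$. Differentiating (16) gives
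$$
\begin{aligned}
w'&=w_0'-\mathcal K(w',w)-\mathcal K(w,w'),\\
w''&=-2\mathcal K(w',w')-\mathcal K(w'',w)-\mathcal K(w,w'').
\end{aligned}
$$
For $s'\in\{\alpha,\alpha+2\rho\}$, apply Lemma 11 with $\gamma=0$. The terms containing $w$ have a factor $CB_0/k$ and can be absorbed. We find
$$\|w'\|_{X_{s'}}\le2\|g\|_{s'},\qquad\|w''\|_{X_{s'}}\le Ck^{-1}\|g\|_{s'}^2.$$

It follows from (17) that $|G'-g|\le CB_0k^{-1}|g|\le|g|/2$. Hence $|g|\le2|G'|$. Since $G''=\Pi_NP^\perp w''(T)$, we get
$$|G''|\le Ck^{-1}|G'|^2.$$

Next apply Lemma 11 to the equation for $w''$, with $s'=\alpha+2\rho$ and $\gamma=1-\rho$. Using interpolation and $\alpha+4\rho\le\beta+2$, we obtain
$$\|G''\|_{\alpha+1+\rho}\le Ck^{-\rho}\|g\|_{\alpha+2\rho}^2\le Ck^{-\rho}\|g\|_\alpha\|g\|_{\alpha+4\rho}\le Ck^{-\rho}|G'|\,|e|.$$
The left side is comparable to $(\sum_j(G_j'')^2/a_j)^{1/2}$. Since $B\le CB_0$ and $R\le B_0$, both inequalities in (R3) hold when $C_*$ is large. ∎

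### C.4 The circuits

Since $R=O(\sqrt{\log(1/\delta)})$, the numbers $B_0$, $B$ and $k$ are at most $\log^c(1/\delta)$ for small $\delta$. Also, $e^{CR^{4/3}}=\delta^{-o(1)}$.

**Encoding labels.** A label has $O(k^4)$ real coefficients. We store each with $O(\log(1/\delta))$ bits, which gives accuracy $\delta^2$ in $H^s$. Thus $b\le\log^c(1/\delta)$.

To decode a bit string, we use an approximate norm test that accepts entries of norm at most $5B_0/2$ and rejects entries of norm above $3B_0$. A rejected string is decoded as the zero label. Every string therefore represents an admissible label.

**Computing $\Theta$.** Let $N_1=\lceil\delta^{-4}\rceil$ and $\omega^\circ=\Pi_{N_1}\omega$. Let $\mathcal V(w)=\Pi_{N_1}(\mathcal N(w)+f)$ be the Galerkin vector field. Since $s>2$, we have $\|\omega-\omega^\circ\|_1\le CB_0N_1^{-1/2}$. By (11) and (14),
$$\|\omega^\circ\|_{L^4}\le CR,\qquad\|\partial_r\omega^\circ-\mathcal V(\omega^\circ)\|_{-1}\le CB_0^2N_1^{-1/2}.$$

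Equip the Galerkin space with the $H^{-1}$ norm. On its ball of radius $2B_0$, the field $\mathcal V$ is bounded and Lipschitz, with a constant $L_1\le C(B_0N_1)^c$. Run Euler's method with a step $\Delta r\asymp L_1^{-2}N_1^{-1}$ that divides $T/k^2$. Keep the rounding error in each step below $\Delta r/N_1$.

Let $e_j$ be the error relative to $\omega^\circ$ after $j$ steps. Expand the squared norm of the Euler update and apply (12) with $w=\omega^\circ$. As long as $\|e_j\|_{-1}\le1$, this gives
$$\|e_{j+1}\|_{-1}\le\big(1+CR^{4/3}\Delta r\big)\|e_j\|_{-1}+C\,\Delta r\,B_0^2N_1^{-1/2}.$$
By induction, all errors are at most $Ce^{CR^{4/3}}B_0^2N_1^{-1/2}=\delta^{2-o(1)}$.

On $PH$ we have $\|\cdot\|_s\le k^{s+1}\|\cdot\|_{-1}$. A circuit of size $\delta^{-c}$ therefore computes a label $\Theta(\xi)$ within $\delta^{2-o(1)}$ of the exact label. This label passes the norm test. By (18) and the Lipschitz bound in $\theta$,
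$$|G_{\Theta(\xi)}(\xi)-\Pi_N\omega_{f(\xi)}(T)|\le\delta/4. \tag{19}$$

**Computing $z$.** Divide each interval $[r_i,r_{i+1})$ into $N_2$ equal pieces. Let $\mathcal P$ replace a path on each piece by the first $N_2$ modes of its value at the left endpoint. This operator has norm at most one on every $X_{s'}$.

Between restarts, $w$ solves the differential equation in (5), so $\|\partial_rw\|_{s-2}\le CB_0^2$. Interpolation with the bound in $H^s$ gives
$$\|w-\mathcal Pw\|_{X_\alpha}\le CB_0^2N_2^{-\rho}.$$
Start from $w^{(0)}=0$ and iterate $w^{(j+1)}=\mathcal P\big(w_0-\mathcal K(w^{(j)},w^{(j)})\big)$. The iterates stay in the ball of radius $11B_0/2$ in $X_s$, and
$$\|w^{(j+1)}-w\|_{X_\alpha}\le\tfrac12\|w^{(j)}-w\|_{X_\alpha}+CB_0^2N_2^{-\rho}.$$

Each iteration is a quadratic map in $k^2N_2^2$ variables, with polynomially bounded coefficients and an inhomogeneous term linear in $(\xi,\theta)$. A rounding error of size $N_2^{-1}$ in $X_s$ keeps the iterates in the ball of radius $6B_0$ and preserves the last inequality.

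Take $N_2=\lceil\delta^{-c}\rceil$, perform $O(\log(1/\delta))$ iterations, and substitute the result in (17). This gives a circuit of size $\delta^{-c}$ whose output satisfies
$$|z(\xi,\theta)-G_\theta(\xi)|\le\delta/(4\sqrt N). \tag{20}$$
In particular, $|z|\le B$.

**Conclusion.** Estimates (15), (19) and (20) give (R1). On a cell, $G_\theta$ varies by at most $CR\sqrt m/q\le\delta/(2\sqrt N)$, so (20) gives (R2). Lemma 12 gives (R3). This proves Theorem 7. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Proposition 4.** By the classical entropy estimate for Sobolev balls, the unit ball of $H^s(\mathbb T^2)$ contains $J=\exp(\Omega(\varepsilon^{-2/s}))$ points at mutual $L^2$ distance greater than $20\varepsilon\sqrt{\operatorname{Tr}\mathcal C}$.

Let $\mu$ be supported on these points. By Markov's inequality, the point nearest to $u+\varepsilon\eta$ is $u$ with probability at least $99/100$. Composing the estimator with the nearest-point map therefore learns an arbitrary distribution on $J$ points, with expected total variation error at most $6/100$. This requires $\Omega(J)$ samples. ∎

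**Proof of Proposition 5.** Let $x$ be uniform on $\{\pm1\}^b$, and let
$$u=\big(\phi(x),\,x/b^2\big)\in\mathbb R^{2b}.$$
Let $h$ be the largest power of two not exceeding $b^{-6}$. The construction in Corollary 6 gives a flat reduction with $b$ label bits and polynomial size that satisfies the hypothesis of Theorem 2.

Suppose that $F\in\mathcal G(p,M)$ is $h$-accurate, with $M<\infty$, and take $t_K=b^5$. By (10), $\mathrm{KL}(P\|Q_F)=O(1/b)$. By the chain rule, the same bound holds for the process that follows $P$ until time $b$ and follows (2) afterwards.

Under $P$, the signs of the first block of $Y_b$ equal $\phi(x)$, and the signs of the second block of $Y_{b^5}$ equal $x$, except with probability at most $2be^{-b/2}$. Now run (2) from a state distributed as $Y_b$. By Pinsker's inequality, with probability $1-o(1)$, the map $\phi$ sends the final signs of the second block to the initial signs of the first block.

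Given only $\phi(x)$, we can generate the state $(b\,\phi(x),0)+\sqrt b\,\eta$. Its law is within $1/b$ of the law of $Y_b$ in total variation, and its first block has signs $\phi(x)$ with probability $1-o(1)$. Running (2) from this state therefore finds a preimage of $\phi(x)$ with probability $1-o(1)$.

Only $\max(p,2b)$ coordinates have to be simulated. The operator $F$ is $2^{\mathrm{poly}(p)}$-Lipschitz, and there are $\mathrm{poly}(b)$ steps. The last Gaussian increment has polynomially bounded coordinate densities. So $\mathrm{poly}(p,b,\log M)$ bits of precision reproduce the final signs with probability $1-o(1)$.

After fixing the random bits, we have an inverting circuit of size $(pMb)^{O(1)}$. Hence $pM\ge2^{\Omega(b)}$. ∎
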